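# Interpolation of spectral Barron spaces on bi-Lipschitz balls can lose $(d-1)/2$ derivatives in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mathbb R^d$, the spectral Barron norms of orders $r<s<t$ obey an interpolation inequality with exponent $(t-s)/(t-r)$. Lu and Mathé proposed to extend interpolation to bounded domains. We study bi-Lipschitz images of a ball, for $d\ge3$ and $r\le0\le s$. On these domains the inequality always holds with exponent $(t-s-\frac{d-1}2)_+/(t-r)$. No larger exponent is valid for the whole class, provided that an integer lies between $s+\frac{d-1}2$ and $t$, endpoints included. If $t<k<s+\frac{d-1}2$ for some integer $k$, then no modulus of continuity, however weak, is valid for the whole class. Under the same conditions we obtain lower bounds for inverse problems with a link condition, when the error is measured in the Barron norm of order zero.

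## 1. Introduction

Since the work of Barron [2], weighted $L^1$ norms of the Fourier transform have served to measure how well a function can be approximated by shallow neural networks. The spectral Barron space $B^s(\mathbb R^d)$ has the norm
$$\|f\|_s=\int_{\mathbb R^d}\langle\xi\rangle^s|\hat f(\xi)|\,d\xi,\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$
Approximation takes place on a bounded domain $\Omega$, so the relevant quantity is the infimum $\|u\|_{s,\Omega}$ of the norms of all extensions of $u$.

For $\Omega=\mathbb R^d$ and $r<s<t$, the *interpolation inequality*
$$\|u\|_{s,\Omega}\le C\,\|u\|_{r,\Omega}^{\theta}\,\|u\|_{t,\Omega}^{1-\theta}\tag{1.1}$$
holds with $\theta=(t-s)/(t-r)$, see Liao and Ming [9] and Lu and Mathé [10]. In [10] it yields conditional stability for inverse problems, with an exponent that does not depend on $d$. Choulli, Lu and Takase [3, 4] compare the scale with real interpolation spaces, and treat boundary value problems and the backward heat equation.

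The last section of [10] asks for interpolation on bounded domains, and suggests looking for a common extension operator. For Sobolev spaces such an operator exists on Lipschitz graph domains [13], and by Rogers' refinement [12] of a theorem of Jones it exists on all uniform domains. These include the *bi-Lipschitz balls*, that is, the images of an open ball under bi-Lipschitz homeomorphisms of $\mathbb R^d$. Do spectral Barron spaces interpolate on such domains? If not, how much of (1.1) survives?

We address these questions for $d\ge3$ and $r\le 0\le s$. This range contains the triple $(-a,0,p)$ used in [10]. Put
$$\kappa=\frac{d-1}2,\qquad \theta_*=\frac{(t-s-\kappa)_+}{t-r}.\tag{1.2}$$
We first prove (1.1) with $\theta=\theta_*$ on every bi-Lipschitz ball.

We then turn to the main result, Theorem 3.4. The whole-space exponent fails on some bi-Lipschitz ball. If an integer lies between $s+\kappa$ and $t$, endpoints included, then so does every exponent above $\theta_*$. If $t<k<s+\kappa$ for an integer $k$, then any prescribed modulus of continuity fails on some bi-Lipschitz ball. We know of no earlier lower bound of this kind. Lastly, we draw the consequences for inverse problems.

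Three classical ideas enter the proofs. The upper bound adapts the Beurling–Pollard argument, see [7]. The functional used for the lower bound is a transversal derivative of a measure on a curved surface, as in the counterexamples to spectral synthesis of Schwartz [14] and Varopoulos [15]. We also use the small Fourier $L^1$ norms of sets with missing digits [5, 11]. The new ingredient is a domain whose shape allows a power of the defining function of the surface to be cut off at very little cost.

## 2. Spectral Barron spaces on domains and their interpolation

### 2.1. The spaces

For $\sigma\in\mathbb R$, the space $B^\sigma(\mathbb R^d)$ consists of the tempered distributions $f$ with locally integrable Fourier transform and $\|f\|_\sigma<\infty$. For an open set $\Omega$ we let $B^\sigma(\Omega)$ be the space of restrictions, with
$$\|u\|_{\sigma,\Omega}=\inf\{\|f\|_\sigma:\ f|_\Omega=u\}.$$
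We say that (1.1) holds on $\Omega$, for a given $\theta\in[0,1]$, if one constant $C$ serves for all $u\in B^t(\Omega)$. This constant may depend on $\Omega$. Throughout we assume
$$d\ge3,\qquad r\le0\le s,\qquad r<s<t.\tag{2.1}$$

### 2.2. Interpolation with a loss

**Theorem 2.1.** *Under (2.1), the inequality (1.1) holds with $\theta=\theta_*$ on every bi-Lipschitz ball.*

*Proof.* The case $\theta_*=0$ is trivial, so let $t>s+\kappa$. A bi-Lipschitz ball inherits two properties from the ball, for all $N\ge N_0$. Every point of $\overline\Omega$ is within distance $C/N$ of $\Omega^N=\{x:\operatorname{dist}(x,\Omega^c)>1/N\}$, and the $2/N$-neighborhood of $\partial\Omega$ has measure at most $C/N$.

Fix an integer $m>t+d$ and a smooth $\varphi$, supported in the unit ball, with $\hat\varphi(\xi)=1+O(|\xi|^m)$. Let $\varphi_N=N^d\varphi(N\cdot)$. Given extensions $U\in B^t(\mathbb R^d)$ and $V\in B^r(\mathbb R^d)$ of $u$, put
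$$E=N^{-r}\|V\|_r+N^{-t}\|U\|_t,\qquad R=\varphi_N*(U-V).$$
Choose $\chi$ equal to one on $\Omega$, supported in its $2/N$-neighborhood, with $|\nabla^l\chi|\lesssim N^l$. Then
$$(U-\varphi_N*U)+\varphi_N*V+\chi R\tag{2.2}$$
is an extension of $u$. Its first two terms have $B^s$ norm $\lesssim N^sE$.

The function $R$ vanishes on $\Omega^N$, and $\|\nabla^mR\|_\infty\lesssim N^mE$. Taylor's formula therefore gives $|\nabla^l(\chi R)|\lesssim N^lE$ for $l\le m$. The support of $\chi R$ has measure $\lesssim1/N$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|\chi R\|_s\lesssim N^{s+d/2}\big\|(1+|\xi|/N)^m\widehat{\chi R}\big\|_{L^2}\lesssim N^{s+\kappa}E.$$
Now take the infimum over $U$ and $V$, and for $u\neq0$ choose $N=N_0(\|u\|_{t,\Omega}/\|u\|_{r,\Omega})^{1/(t-r)}$. ∎

**Remark 1.** All three terms in (2.2) are $O(E)$ in the uniform norm. Hence there is no loss if $s=0$ and the left side of (1.1) is replaced by the norm of $L^\infty(\Omega)$ or $L^2(\Omega)$. There is also no loss on Lipschitz graph domains. There one localizes and takes $\varphi$ supported in a cone, as in [13], so that $R=0$ on $\Omega$ and the third term is not needed.

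## 3. Lower bounds on bi-Lipschitz balls

Write $n=d-1$, $x=(x',x_d)$, and
$$W(x)=x_d-|x'|^2.$$
Our test function will be $W^k$, cut off to a small neighborhood of a Cantor-type subset of the paraboloid $W=0$. On a cell $v$ of size $b^{-j}$ we split
$$b^jW=(b^jx_d-m_v)-(b^j|x'|^2-m_v)$$
with an integer $m_v$. In Section 3.1 we choose the $m_v$ so that the second bracket agrees, on all cells at once, with a function of small Barron norm. In Section 3.2 we build a domain on which the first bracket agrees with a smooth periodic function of $b^jx$. Together these facts make the cutoff cheap in $B^t$. Curvature will keep the $B^s$ norm large.

### 3.1. Sets with missing digits

For $f(x)=\int e^{ix\cdot\xi}\,d\mu(\xi)$ and $M\ge1$ we put
$$|f|_{\sigma,M}=\int(1+|\xi|/M)^\sigma\,d|\mu|(\xi).$$
This also applies to functions of some of the variables. We use the following elementary rules.

- We have $|fg|_{\sigma,M}\le|f|_{\sigma,M}\,|g|_{|\sigma|,M}$.
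- If $\sigma\ge0$ and $M\le M'$, then $|f|_{\sigma,M'}\le|f|_{\sigma,M}\le(M'/M)^\sigma|f|_{\sigma,M'}$.
- If $f$ is smooth and periodic, then $|f(M\cdot)|_{\sigma,M}=|f|_{\sigma,1}<\infty$.
- For fixed $g\in C_c^\infty(\mathbb R^d)$ we have $\|gf\|_\sigma\lesssim|f|_{\sigma,1}$.

Fix $0<\varepsilon<1/2$ and an integer $L\ge4/\varepsilon$. Take $b=20q+1$, with the integer $q$ so large that
$$b\ge100nL^2,\qquad(21\lambda)^n\le b^{\varepsilon/2},\qquad\text{where }\lambda=3+\log b.$$
Constants may depend on these parameters and on the smoothness indices. They never depend on the generations $j,J$ below.

Let $K_j$ be the set of numbers $\sum_{l=1}^ja_lb^{-l}$ with digits $a_l\in\{0,\dots,q-1\}$. A *node of generation $j$* is a point $v\in K_j^n$, tagged with $j$. Deleting the last digit in every coordinate gives its parent $v^-$. The only node of generation zero is $0$. Put
$$Q_v(\rho)=v+b^{-j}[-\rho,\rho]^n,\qquad A_v(\rho,\rho')=Q_v(\rho)\setminus\bigcup_{w^-=v}\operatorname{int}Q_w(\rho').$$
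All descendants of $v$ lie in $v+b^{-j}[0,\frac1{20}]^n$, and
$$Q_w(\tfrac12)\subset Q_v(\tfrac1{16})\quad\text{if }w^-=v.\tag{3.1}$$
Choose a smooth $\zeta$ with values in $[0,1]$, equal to one on $Q_0(\frac18)$ and supported in $Q_0(\frac14)$. Let $\zeta_v(x')=\zeta(b^j(x'-v))$ and $X_j=\sum_{v\in K_j^n}\zeta_v$.

**Lemma 3.1.** *Let $\sigma\ge0$.*

*(a) We have $|X_j|_{\sigma,b^j}\lesssim b^{\varepsilon j}$.*

*(b) There are integers $m_v$ with $0\le b^j|v|^2-m_v\le nL^2$ and $m_0=0$, and smooth functions $H_j$, all independent of $\sigma$, such that $|H_j|_{\sigma,b^j}\lesssim b^{\varepsilon j}$ and*
$$H_j(x')=b^j|x'|^2-m_v\qquad\text{for }x'\in Q_v(\tfrac14),\ v\in K_j^n.$$

*(c) The average $S_J(\xi)=q^{-Jn}\sum_{v\in K_J^n}e^{i(\xi'\cdot v+\xi_d|v|^2)}$ satisfies*
$$|S_J(\xi)|\lesssim\langle\xi_d\rangle^{-\kappa+\varepsilon}(1+b^{-J}|\xi_d|)^n.$$

*Proof.* Call $\mathcal D\subset K_j$ a digit set if it is obtained by restricting each digit to an interval. We recall the standard bound
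$$\int_0^1\Big|\sum_{v\in\mathcal D}e^{2\pi ib^jv\tau}\Big|\,d\tau\le\lambda^j.\tag{3.2}$$
Indeed, the sum factors as $\prod_{l=0}^{j-1}D_l(b^l\tau)$, where $|D_l(\tau)|\le\min\{b,\,1/(2\operatorname{dist}(\tau,\mathbb Z))\}$. Hence $b^{-1}\sum_{a=0}^{b-1}|D_l((\tau+a)/b)|\le\lambda$. Splitting $[0,1]$ into $b$ equal parts and rescaling removes one factor at the cost $\lambda$, and (3.2) follows by induction.

Let $\mathcal D$ now be a product of $n$ digit sets, and let $g\in C_c^\infty(\mathbb R^n)$ be fixed. By (3.2) and the rapid decay of $\hat g$,
$$\Big|\sum_{v\in\mathcal D}g(b^j(\cdot-v))\Big|_{\sigma,b^j}\lesssim\lambda^{jn}\le b^{\varepsilon j/2}.\tag{3.3}$$
This proves (a).

For (b), divide the $j$ digit positions into $L$ blocks of length at most $j/L+1$, and write $v_i=\sum_{l=1}^Lv_i^{(l)}$ accordingly. With $\{\cdot\}$ denoting the fractional part, put
$$c(v)=\sum_{i=1}^n\sum_{l,l'=1}^L\big\{b^jv_i^{(l)}v_i^{(l')}\big\},\qquad m_v=b^j|v|^2-c(v)\in\mathbb Z.$$
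Each summand depends on two blocks only. It is thus a combination, with coefficients in $[0,1]$, of at most $b^{2j/L+2}$ indicator functions of products of digit sets.

Choose $g$ equal to one on $Q_0(\frac14)$ and supported in $Q_0(\frac13)$. Choose a smooth $\mathbb Z^n$-periodic map $Z$ with $Z(y)=y$ on $Q_0(\frac14)$. Then
$$H_j(x')=\sum_{v\in K_j^n}c(v)\,g(b^j(x'-v))+2Z(x')\cdot Z(b^jx')-b^{-j}|Z(b^jx')|^2$$
has the required values. Its norm is bounded by means of (3.3), since $2/L\le\varepsilon/2$.

For (c) we may assume $|\xi_d|\ge1$. The average is a product of $n$ one-dimensional averages. Let $j\le J$ be maximal with $b^j\le|\xi_d|$, and freeze the digits beyond position $j$. What remains is a sum of $e^{i\phi(m)}$ over $m\in b^jK_j$, where $\phi''\equiv2\xi_db^{-2j}$. Van der Corput's estimate [6, Thm. 2.2] states, for real quadratic $\phi$, that
$$\Big|\sum_{0\le m<M}e^{i\phi(m)}\Big|\lesssim M|\phi''|^{1/2}+|\phi''|^{-1/2}.$$
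For $M=b^j$ this is $\lesssim|\xi_d|^{1/2}$, uniformly in the linear term. We expand the indicator of $b^jK_j$ in a Fourier integral and use (3.2). Each one-dimensional average is then
$$\lesssim(\lambda/q)^j|\xi_d|^{1/2}\le(21\lambda)^jb^{-j}|\xi_d|^{1/2}.$$
Since $(21\lambda)^{jn}\le|\xi_d|^\varepsilon$ and $b^{-j}\le b/|\xi_d|+b^{-J}$, assertion (c) follows. ∎

Decay estimates like (c) go back to Kaufman [8]. Banaji and Yu [1] derive general ones from Fourier $L^1$ bounds.

### 3.2. Construction of the domain

Let $\Omega_0=\{x_d<-2n-5\}$. We say that $x$ lies *over* a set if $x'$ belongs to it.

**Proposition 3.2.** *There are constants $\alpha,C_0>0$, an integer $P>4C_0$, pairwise disjoint closed arcs $I_m$ of the circle indexed by $m \bmod P$, and smooth $(\mathbb Z^n\times P\mathbb Z)$-periodic functions $Y_j$ depending only on $j\bmod2$, with the following property.*

*Let $J\ge2$, $N=b^J$ and $0\le\eta\le\frac1{20}$. There is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^d$, equal to the identity outside a ball, such that $\mathcal O=\Phi(\Omega_0)$ satisfies (i)–(iii). The ball and the bi-Lipschitz constant do not depend on $J$ or $\eta$.*

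*(i) Let $v$ have generation $j<J$. If $x\in\mathcal O$ lies over $A_v(\frac14,\frac18)$ and $x_d>-n-3$, then $Y_j(b^jx)=b^jx_d-m_v$.*

*(ii) Let $v$ have generation $J$. If $x\in\mathcal O$ lies over $Q_v(\frac14)$ and $x_d>-n-3$, then, with $y=N(x'-v)$,*
$$|Nx_d-m_v|\le C_0,\qquad\max(|y_1|,|y_2|)>\alpha\eta,\qquad\arg(y_1,y_2)\in I_{m_v}.$$

*(iii) For each $v$ of generation $J$ there is $v^*$ with $|v^*-v|_\infty\le\eta/N$ and $\{v^*\}\times[|v|^2,|v|^2+1/N]\subset\overline{\mathcal O}$.*

*Proof.* We take $\Phi=\Phi_5\circ\dots\circ\Phi_1$. We first disregard the requirement that $\Phi$ be the identity outside a ball.

*Step 1: attaching cones.* Write $z=-x_d$. For $v\in K_J^n$, with ancestor $v_j$ in generation $j$, let
$$C_v=\Big\{x:\ x'-v-\frac\eta N(1,\dots,1)\in\Big(0,\frac{z+b/N}{20b}\Big)^n,\ z>-\frac bN\Big\},\qquad\Omega_1=\Omega_0\cup\bigcup_vC_v.$$
The $C_v$ are translates of one open convex cone $\mathcal C$, and $\Omega_1+\mathcal C\subset\Omega_1$. Fix $a\in\mathcal C$. Then
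$$\Omega_1=\{y-\tau a:\ y\in\partial\Omega_0,\ \tau<h(y)\},$$
where $h\ge0$ is Lipschitz, bounded and compactly supported, uniformly in $J$ and $\eta$. Put $\Phi_1(y-\tau a)=y-(\tau+h(y)\chi_1(\tau))a$, with a wide hat function $\chi_1$ satisfying $\chi_1(0)=1$. This map is bi-Lipschitz and sends $\Omega_0$ onto $\Omega_1$.

The remaining maps together raise points by at most $n+1$. For (i) and (ii) we therefore need only consider points $x\in C_v$ with $z\le2n+4$. We give such a point the *stage* $-1$ if $z>1$, the stage $l\in\{0,\dots,J-1\}$ if $b^{-l-1}<z\le b^{-l}$, and the stage $J$ if $z\le1/N$. By the choice of the aperture, a point of stage $l$ satisfies
$$x'\in v_j+b^{-j}[0,\tfrac14]^n\qquad\text{for }0\le j\le\min(l+1,J).\tag{3.4}$$

*Step 2: squeezing toward a tree.* Let $\pi:\mathbb R\to\mathbb R$ equal $m+\frac12$ on $[m-\frac14,m+\frac14]$ for $m\in\mathbb Z$, and interpolate linearly in between. Put $\pi_j(y)=b^{-j}\pi(b^jy)$ for $0\le j\le J$, and $\pi_{J+1}=\pi_J-\frac1{2N}$. For $1\le i\le n$ we define $\Pi_i(y,z)$ by linear interpolation in $z$ between the following values.

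- It equals $y$ for $z\ge2n+5$, and $\pi_0(y)$ for $1\le z\le2n+4$.
- It equals $\pi_j(y)$ at $z=b^{-j}$ for $0\le j\le J$, and $\pi_{J+1}(y)$ for $z\le b^{-J-1}$.
- At the midpoint of $[b^{-j-1},b^{-j}]$, $0\le j\le J$, it equals $\pi_j(y)$ if $i=1$ and $\pi_{j+1}(y)$ if $i\ge2$.

These functions are nondecreasing in $y$. They are uniformly Lipschitz in $(y,z)$, because $|\pi_j-\pi_{j+1}|\le2b^{-j}$. For $0<\alpha\le\frac1{20b}$, to be fixed in Step 5, the map
$$\Phi_2(x)=\Big(\big(\alpha x_i+(1-\alpha)\Pi_i(x_i,z)\big)_{i\le n},\ x_d\Big)$$
is thus bi-Lipschitz.

Let $x\in C_v$ have stage $l$. By (3.4), the point $\gamma=(\Pi_i(x_i,z))_{i\le n}$ depends only on $v$ and $z$, and it traces a polygonal path as $z$ varies. The horizontal part of $\Phi_2(x)$ is within $\alpha b^{-l}$ of $\gamma$ in the maximum norm. If $l\ge0$, it lies in $Q_{v_l}(\frac12)$. If $l<J$, then the first or the second coordinate of $\gamma$ belongs to $b^{-l-1}(\mathbb Z+\frac12)$, because $b$ is odd. In that case $\Phi_2(x)$ lies over no cube $Q_w(\frac25)$ of generation $l+1$, and by (3.1) over none of a later generation.

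Consequently, if $\Phi_2(x)$ lies over $Q_w(\frac25)$, where $w$ has generation $j$, then $l\ge j$ and $v_j=w$. We record two consequences for the rescaled point $y=b^j(\Phi_2(x)-(w,0))$, which always satisfies $|y_d|\le b$.

**(A)** Let $j<J$ and let $\Phi_2(x)$ lie over $A_w(\frac13,\frac1{10})$. Then $l\in\{j,j+1\}$ by (3.1). Hence $y$ is within $\alpha$ of a finite union $\Gamma$ of segments in $\{|y_d|\le b\}$, which does not depend on $w,j,J,\eta,\alpha$.

**(B)** Let $j=J$ and let $\Phi_2(x)$ lie over $Q_w(\frac13)$. Then $y_i>\alpha\eta$ for $1\le i\le n$, and $y_i\le\alpha$ for $2\le i\le n$. For the second claim, note that the first coordinate of $\gamma-w$ leaves the value $\frac1{2N}$ only after the others have reached zero.

*Step 3: lifting to the paraboloid.* For $w$ of generation $j$ put $h_w=b^{-j}m_w$. Then $|h_w|\le n$ and $|h_w-h_{w^-}|\lesssim b^{-j}$. Define
$$\psi=\sum_{j=1}^J\sum_{w\in K_j^n}(h_w-h_{w^-})\zeta_w,\qquad\Phi_3(x)=(x',x_d+\psi(x')).$$
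The gradients of the summands have disjoint supports, so $\psi$ is uniformly Lipschitz. Its values are convex combinations of the $h_w$, so $|\psi|\le n$.

On $Q_w(\frac25)$ we have $b^j|\psi-h_w|\le C_1$. On $A_w(\frac13,\frac1{10})$, only the terms belonging to $w$ and its children are nonconstant. Their coefficients, multiplied by $b^{j+1}$, are bounded integers. Hence $b^j(\psi-h_w)$ is there one of finitely many functions of $b^j(x'-w)$. We put $C_0=C_1+3b$ and fix an integer $P>4C_0$.

*Step 4: turning the tips.* Choose $P$ disjoint closed arcs $I_m$. Let $\sigma_m$ be an orientation preserving circle diffeomorphism, lifted to $\mathbb R$, that maps the closed first quadrant into the interior of $I_m$. Let $\chi_4(y)\in[0,1]$ be a Lipschitz function of $|y|_\infty$, equal to one for $|y|_\infty\le\frac13$ and to zero for $|y|_\infty\ge\frac25$.

Define $\Lambda_m:\mathbb R^n\to\mathbb R^n$ by keeping $\max(|y_1|,|y_2|)$ and $y_3,\dots,y_n$, and replacing $\vartheta=\arg(y_1,y_2)$ by
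$$\vartheta+\chi_4(y)(\sigma_m(\vartheta)-\vartheta).$$
This map preserves $|y|_\infty$. It is bi-Lipschitz, since the $\vartheta$-derivative of the new angle is bounded above and away from zero. For each $w$ of generation $J$, let $\Phi_4$ act over $Q_w(\frac25)$ as $\Lambda_{m_w}$ in the variable $N(x'-w)$, keeping $x_d$. Elsewhere let $\Phi_4$ be the identity. It preserves all the cubes and annular sets used here.

*Step 5: general position.* Take vectors $\nu(j,m)\in\mathbb R^d$, depending only on $j\bmod2$ and $m\bmod P$, of length less than a small $\nu_*$. Let $\chi_5$ be Lipschitz with values in $[0,1]$, equal to one on $A_0(\frac13,\frac1{10})$ and to zero outside $A_0(\frac25,\frac1{15})$. Put $\Phi_5(x)=x+\Delta(x')$, where
$$\Delta(x')=\sum_{j=0}^{J-1}\sum_{w\in K_j^n}b^{-j}\chi_5(b^j(x'-w))\,\nu(j,m_w).$$
By (3.1), at most two terms are nonzero at any point, and if there are two, they belong to a node and its child. For small $\nu_*$ we thus have $|\Delta|\le1$ and $\operatorname{Lip}\Delta\le\frac12$, so $\Phi_5$ is bi-Lipschitz. Moreover $|\Delta|\le2b^{1-j}\nu_*$ on the cubes $Q_w(\frac25)$ of generation $j\le J$.

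The displacement at a point is at most twice the displacement at its image. For small $\nu_*$, a point that $\Phi_5$ sends over $A_w(\frac14,\frac18)$ therefore started over $A_w(\frac13,\frac1{10})$. Likewise, a point sent over $Q_w(\frac14)$ started over $Q_w(\frac13)$. So (A) and (B) cover the points in (i) and (ii).

To prove (ii), consider a point as in (B). The height bound follows from the choice of $C_0$. After Step 4, its angle lies in a fixed compact subset of the interior of $I_{m_w}$. If $|y'|_\infty<\frac1{15}$, the point is not moved by $\Phi_5$. Otherwise $\max(|y_1|,|y_2|)\ge\frac1{15}$ by (B). A displacement by at most $2b\nu_*$ then keeps this maximum above $\frac1{20}$ and the angle in $I_{m_w}$, if $\nu_*$ is small. We now fix $\nu_*$.

To prove (i), consider a point $y$ as in (A). In the rescaled coordinates, $\Phi_5\circ\Phi_4\circ\Phi_3$ sends it to
$$G(y)+\nu(j,m_w)+m_we_d.\tag{3.5}$$
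Here $G$ belongs to a finite family of Lipschitz maps on $\mathcal A=A_0(\frac13,\frac1{10})\times\mathbb R$. There is one family for each parity of $j$, independent of $J,\eta,\alpha$. It depends continuously on the vectors $\nu$ of the opposite parity, which come from the parent and the children of $w$. It does not depend on the vectors $\nu(j,\cdot)$.

Let $\Gamma_j$ be the union of the sets $G(\Gamma\cap\mathcal A)$ over this family, and put
$$\Gamma_{j,m}=\Gamma_j+\nu(j,m)+me_d,\qquad m\in\mathbb Z.$$
This compact set lies in $(-\frac12,\frac12)^n\times[m-C_0,m+C_0]$. We claim that the vectors $\nu$ can be chosen so that, for each parity, these sets are pairwise disjoint.

For distinct $m\equiv m'\pmod P$, disjointness follows from $P>4C_0$. In the other case, an intersection means that
$$\nu(j,m)-\nu(j,m')+(m-m')e_d\in\Gamma_j-\Gamma_j.$$
The set on the right is a finite union of Lipschitz images of subsets of $\mathbb R^2$. It is a null set because $d\ge3$, and it does not depend on $\nu(j,m)$. By Fubini's theorem, the closed set of bad choices for $(j,m,m')$ is null. There are countably many such triples, and the claim follows.

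Fix a good choice. There is then a smooth $(\mathbb Z^n\times P\mathbb Z)$-periodic function $Y_j$ with $Y_j(y)=y_d-m$ near $\Gamma_{j,m}$, for all $m$. By compactness, the points of $\mathcal A$ within $\alpha$ of $\Gamma$ approach $\Gamma\cap\mathcal A$ uniformly as $\alpha\to0$. We fix $\alpha$ so small that the points (3.5) lie in these neighborhoods. Since $b^jw\in\mathbb Z^n$, this gives (i).

*Step 6: conclusion.* The closure of $C_v$ contains the segment $\{v+\frac\eta N(1,\dots,1)\}\times[0,b/N]$. The map $\Phi_2$ replaces $\eta$ by $\alpha\eta$, the map $\Phi_3$ raises the segment by $h_v$, the map $\Phi_4$ turns it about $v$, and $\Phi_5$ fixes it. Since $0\le|v|^2-h_v\le(b-1)/N$, we obtain (iii).

Finally, multiply the increments of $\Phi_2,\Phi_3,\Phi_5$ and the angular increment of $\Phi_4$ by $\prod_{i=1}^d\chi_0(x_i)$. Here $\chi_0$ is a compactly supported cutoff with values in $[0,1]$, equal to one on $[-4n-6,4n+6]$ and with very small slope. The increments are uniformly bounded. Hence $\Phi_2$ remains strongly monotone in $x'$, $\Phi_3$ in $x_d$, and $\Phi_4$ in the angle, while $\Phi_5-\mathrm{id}$ remains a contraction. All maps therefore remain uniformly bi-Lipschitz. The images of the points of $\Omega_1$ with $z\le2n+4$ are unchanged, and the other points still end below the height $-n-3$. ∎

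### 3.3. The test functions

Fix an integer $k\ge1$ and $\beta\in C_c^\infty(-n-3,n+3)$ with $\beta=1$ on $[-n-2,n+2]$. Let $\mathfrak B$ be a fixed open ball centered on $\partial\Omega_0$, which contains $[-1,1]^n\times[-n-3,n+3]$ and outside which $\Phi$ is the identity. We apply Proposition 3.2 with $\eta=0$ if $r<0$, and with $\eta=e^{-J^2}$ if $r=0$. Put
$$f_J(x)=\beta(x_d)X_J(x')W(x)^k.$$

**Proposition 3.3.** *Assume (2.1) and let $J$ be large. There are $U$ and $V$, supported in $\mathfrak B$ and equal to $f_J$ on $\mathcal O$, with*
$$\|U\|_t\lesssim N^{(t-k+(k+2)\varepsilon)_+},\qquad\|V\|_r\lesssim N^{r-k+(k+2)\varepsilon}.$$
*Every $f\in B^s(\mathbb R^d)$ that equals $f_J$ on $\mathcal O\cap\mathfrak B$ satisfies*
$$\|f\|_s\gtrsim N^{-(k-s-\kappa+\varepsilon)_+}.$$

*Proof.* *The extension in $B^t$.* Put
$$U=\beta(x_d)\Big[X_0W^k-\sum_{j=0}^{J-1}b^{-jk}(X_j-X_{j+1})\big(Y_j(b^jx)-H_j(x')\big)^k\Big].\tag{3.6}$$
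The factor $X_j-X_{j+1}$ vanishes outside the sets $A_v(\frac14,\frac18)$ of generation $j$. At the points of $\mathcal O$ where $\beta\cdot(X_j-X_{j+1})\ne0$, Proposition 3.2(i) and Lemma 3.1(b) give $Y_j(b^jx)-H_j(x')=b^jW(x)$. So the sum telescopes on $\mathcal O$, and $U=f_J$ there.

By Lemma 3.1 and the rules of Section 3.1, the $j$th term has $B^t$ norm $\lesssim b^{j(t-k+(k+1)\varepsilon)}$. Summation gives the bound for $U$.

*The extension in $B^r$.* For $0\le l\le k$ choose a smooth $P$-periodic function $g_l$ of mean zero with $g_l(\tau)=\tau^l$ for $|\tau|\le C_0$. Choose smooth functions $\phi_m$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree zero, equal to one for angles in $I_m$ and to zero for angles in the other arcs. Let $\rho\in C_c^\infty((-\frac12,\frac12)^2)$ equal one on $[-\frac14,\frac14]^2$. Let $\Theta_{m,i}$ be the $\mathbb Z^2$-periodization of
$$\phi_m(y)\big(\rho(2^iy)-\rho(2^{i+1}y)\big),\qquad i\ge0.$$
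Its Fourier coefficient at $\ell\in\mathbb Z^2$ is $O(4^{-i}(1+2^{-i}|\ell|)^{-3})$. Since $r\le0$, it follows that
$$|\Theta_{m,i}|_{r,1}\lesssim2^{-i\min(|r|,1)}.$$
Put $\Theta_m=\sum_{0\le i<i_*}\Theta_{m,i}$, where $i_*=\infty$ if $r<0$ and $i_*=\lceil\log_2(1/(\alpha\eta))\rceil$ if $r=0$. In both cases the sum of the above norms is $\lesssim J^2\lesssim N^\varepsilon$. Moreover $\Theta_m(y)=\phi_m(y)$ for $\alpha\eta<|y|_\infty\le\frac14$. Define
$$V=N^{-k}\beta X_J\sum_{m=0}^{P-1}\sum_{l=0}^k\binom kl\,\Theta_m(Nx_1,Nx_2)\,g_l(Nx_d-m)\,(-H_J)^{k-l}.$$
Consider a point of $\mathcal O$ over $Q_v(\frac14)$, $v\in K_J^n$, at which $\beta\ne0$. By Proposition 3.2(ii), only $m\equiv m_v$ contributes, and the double sum equals $(Nx_d-m_v-H_J)^k=(NW)^k$. Hence $V=f_J$ on $\mathcal O$.

The $g_l$ have mean zero. Apart from the factor $\beta$, every term of $V$ thus has its spectrum in $|\xi_d|\ge2\pi N/P$. On this set $(1+|\xi|)^r\lesssim N^r(1+|\xi|/N)^r$. We apply the product rule and Lemma 3.1 to each dyadic piece and sum, which gives the bound for $V$. When $i_*=\infty$, the series converges both in $B^r$ and boundedly pointwise, so the two limits agree.

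*The lower bound.* Choose $\varrho\in C_c^\infty(0,1)$ with integral one, and put
$$T(f)=(-N)^kq^{-Jn}\sum_{v\in K_J^n}\int_0^1f\Big(v,|v|^2+\frac\tau N\Big)\varrho^{(k)}(\tau)\,d\tau.$$
Integration by parts gives
$$T(W^k)=k!,\qquad T(e^{ix\cdot\xi})=(i\xi_d)^k\,\hat\varrho(-\xi_d/N)\,S_J(\xi).$$
By Lemma 3.1(c), the rapid decay of $\hat\varrho$, and $s\ge0$,
$$|T(f)|\lesssim N^{(k-s-\kappa+\varepsilon)_+}\|f\|_s.\tag{3.7}$$

Let $f=f_J$ on $\mathcal O\cap\mathfrak B$. By continuity, $f=W^k$ on the segments in Proposition 3.2(iii). If $r<0$, these segments contain the support of $T$, and $T(f)=k!$. If $r=0$, then $s>0$, and $f$ is Hölder continuous of order $\min(s,1)$ with constant $\lesssim\|f\|_s$. Replacing the first argument $v$ by $v^*$ in $T(f-W^k)$, we find
$$|T(f)-k!|\lesssim N^k\eta^{\min(s,1)}(1+\|f\|_s).$$
The factor $N^k\eta^{\min(s,1)}$ tends to zero as $J\to\infty$. In both cases (3.7) gives the assertion. ∎

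### 3.4. The optimal exponent

We can now state and prove the main result.

**Theorem 3.4.** *Assume (2.1), and let $\kappa$ and $\theta_*$ be as in (1.2).*

*(a) Suppose that the closed interval with endpoints $s+\kappa$ and $t$ contains an integer. Then for every $\theta\in(\theta_*,1]$ there is a bi-Lipschitz ball on which (1.1) fails.*

*(b) With or without this condition, there is a bi-Lipschitz ball on which (1.1) fails for $\theta=(t-s)/(t-r)$.*

*(c) Suppose that $t<k<s+\kappa$ for an integer $k$. Let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. Then there are a bi-Lipschitz ball $\Omega$, positive numbers $\delta_i\to0$ and functions $u_i$ with*
$$\|u_i\|_{t,\Omega}\le1,\qquad\|u_i\|_{r,\Omega}\le\delta_i,\qquad\|u_i\|_{s,\Omega}\ge i\,\omega(\delta_i).$$

*Proof.* Fix $\varepsilon$ and $k$. Choose disjoint balls $\mathfrak B_i$ of radius $c2^{-i}$, centered on the upper face of an open cube and meeting the cube in half balls. Let $T_i$ be the composition of a translation and a dilation that maps $\mathfrak B$ onto $\mathfrak B_i$. Take large integers $J_i\ge i^2$, with the corresponding maps $\Phi^{(i)}$ from Proposition 3.2.

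The map that equals $T_i\circ\Phi^{(i)}\circ T_i^{-1}$ on $\mathfrak B_i$, and the identity elsewhere, is bi-Lipschitz. Indeed, the pieces have uniform constants and fix the boundaries of their balls. The image $\Omega$ of the cube is therefore a bi-Lipschitz ball. Put $u_i=(f_{J_i}\circ T_i^{-1})|_\Omega$.

Composition with $T_i$ or its inverse increases the $B^\sigma$ norm by a factor of at most $C2^{i|\sigma|}$. So the three bounds of Proposition 3.3 hold for the norms of $u_i$ on $\Omega$, with $N=b^{J_i}$, up to such factors. These factors are $N^{o(1)}$.

Suppose that (1.1) holds with an exponent $\theta$ on every bi-Lipschitz ball. We insert $u_i$, compare the powers of $N$ as $i\to\infty$, and then let $\varepsilon\to0$. For every integer $k\ge1$ this yields
$$-(k-s-\kappa)_+\le\theta(r-k)+(1-\theta)(t-k)_+.\tag{3.8}$$
If $s+\kappa\le k\le t$, then (3.8) says that $\theta\le\theta_*$. If $t\le k\le s+\kappa$, it forces $\theta=0$. This proves (a).

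Under the condition in (a), assertion (b) follows. Otherwise $k=\lfloor s+\kappa\rfloor$ satisfies $s<k<t$, because $\kappa\ge1$. Then (3.8) gives $\theta\le(t-k)/(t-r)<(t-s)/(t-r)$.

For (c), fix $\varepsilon$ so small that both positive parts in Proposition 3.3 vanish. Multiply $u_i$ by a constant independent of $J_i$ so that $\|u_i\|_{t,\Omega}\le1$. Then
$$\|u_i\|_{s,\Omega}\ge c_i,\qquad\|u_i\|_{r,\Omega}\le\delta_i:=C_ib^{-(t-r)J_i},$$
with positive constants $c_i,C_i$ that do not depend on the sequence $(J_i)$. Choose $J_i$ so large that $\delta_i\le1/i$ and $\omega(\delta_i)\le c_i/i$. ∎

An extension map, linear or not, that is bounded in both $B^r$ and $B^t$ transfers the whole-space inequality to $\Omega$. Part (b) thus has the following consequence.

**Corollary 3.5.** *Let $d\ge3$ and $r\le0<t$. There is a bi-Lipschitz ball $\Omega$ for which no extension map $\mathcal E:B^t(\Omega)\to B^t(\mathbb R^d)$, linear or nonlinear, satisfies $\|\mathcal Eu\|_\sigma\le C\|u\|_{\sigma,\Omega}$ for both $\sigma=r$ and $\sigma=t$.*

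**Remark 2.** For $d\ge4$ the construction also gives a bi-Lipschitz ball whose closure is not a set of spectral synthesis. Take $J=\infty$, with cones at the vertices $(v,0)$, $v\in K_\infty^n$. Put $\Pi_i(y,z)=y$ for $z\le0$ and omit Step 4. The proof of (i) is unchanged, and the vertex $(v,0)$ is sent to $(v,|v|^2)$.

For $k=1$ the series (3.6) converges in $B^0$. Every point considered in Step 1 has a finite stage, so the telescoping gives $U=0$ on $\overline{\mathcal O}$. Let $\mu$ be the limit of the uniform probability measures on the points $(v,|v|^2)$, $v\in K_J^n$. By Lemma 3.1(c) and $\kappa-\varepsilon>1$, the distribution $\partial_d\mu$ has a bounded Fourier transform. It is supported in $\overline{\mathcal O}$.

Each term of the series vanishes near $\operatorname{supp}\mu$, so $\langle\partial_d\mu,U\rangle=\langle\partial_d\mu,W\rangle=-1$. Hence $U$ is not a $B^0$ limit of functions vanishing near $\overline{\mathcal O}\cap\overline{\mathfrak B}$. Placing one copy of the construction on a cube gives the bounded example.

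## 4. Inverse problems on bi-Lipschitz balls

Let $a,p>0$ and let $\mathcal Y$ be a Banach space. We consider mappings $F:B^{-a}(\Omega)\to\mathcal Y$ that satisfy the *link condition* of [10], stated with the norm on $\Omega$:
$$c_1\|u_1-u_2\|_{-a,\Omega}\le\|F(u_1)-F(u_2)\|_{\mathcal Y}\le c_2\|u_1-u_2\|_{-a,\Omega},\qquad0<c_1\le c_2.\tag{4.1}$$
The identity of $B^{-a}(\Omega)$ is an example on every domain. The best worst-case error at the noise level $\delta$ is
$$e(\delta)=\inf_{\mathcal R}\ \sup\big\{\|u-\mathcal R(y)\|_{0,\Omega}:\ \|u\|_{p,\Omega}\le1,\ \|F(u)-y\|_{\mathcal Y}\le\delta\big\},$$
where the infimum runs over all maps $\mathcal R:\mathcal Y\to B^0(\Omega)$.

**Corollary 4.1.** *Let $d\ge3$. On every bi-Lipschitz ball, (4.1) implies*
$$e(\delta)\le C\,\delta^{(p-\frac{d-1}2)_+/(p+a)}.$$
*Suppose that $d$ is odd or that $|p-\frac{d-1}2|\ge\frac12$. Then for each larger exponent there is a bi-Lipschitz ball on which the bound fails as $\delta\to0$, for every $F$ satisfying (4.1).*

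*If $p<\frac{d-3}2$, then for each $\omega$ as in Theorem 3.4(c) there is a bi-Lipschitz ball on which $\limsup_{\delta\to0}e(c_2\delta)/\omega(\delta)=\infty$ for every such $F$.*

*Proof.* For the upper bound, let $\mathcal R(y)$ be any element of the unit ball of $B^p(\Omega)$ that is consistent with the data. Apply (4.1) and Theorem 2.1 to $u-\mathcal R(y)$, with $(r,s,t)=(-a,0,p)$.

If $\|u\|_{-a,\Omega}\le\delta$, then the datum $F(0)$ is consistent with both $0$ and $u$ at the noise level $c_2\delta$. Hence
$$e(c_2\delta)\ge\tfrac12\sup\big\{\|u\|_{0,\Omega}:\ \|u\|_{p,\Omega}\le1,\ \|u\|_{-a,\Omega}\le\delta\big\}.$$
By homogeneity, $e(\delta)=O(\delta^\theta)$ implies (1.1). The stated conditions on $d$ and $p$ provide the integers required in parts (a) and (c) of Theorem 3.4, and the lower bounds follow. ∎

**Remark 3.** The rate $\delta^{p/(p+a)}$ in [10] concerns $L^2$ errors and whole-space norms of compactly supported functions, so Corollary 4.1 does not contradict it. By Remark 1, that $L^2$ rate persists under (4.1). The loss occurs in the stronger Barron norm estimate, from which the $L^2$ rate is deduced in [10].

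## 5. Discussion and conclusion

The interpolation inequality of [10] does not extend to all domains on which Sobolev spaces interpolate. For $d\ge3$ and $r\le0\le s$, and under the integer condition of Theorem 3.4(a), the worst loss on bi-Lipschitz balls is exactly $(d-1)/2$ derivatives. The stability exponent then depends on the dimension. For fixed smoothness indices and large $d$, no rate at all is valid for the whole class.

Sharpness here refers to the class of domains. Our domain depends on $\theta$, and its bi-Lipschitz constant is not controlled as $\theta$ decreases to $\theta_*$. The examples also say nothing about linear extension from smooth domains.

Three cases remain open. The first is the plane, where the general position argument is not available. The second is $r>0$, where the extension $V$ is too singular to give the same bound. The third is the case in which $s+\kappa$ and $t$ lie strictly between the same two consecutive integers. There (3.8) rules out the whole-space exponent but does not reach $\theta_*$, because $W^k$ vanishes to an integer order.
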